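# Bernstein Inequalities and N-term Approximation beyond Biorthogonal Wavelet Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Garrigós and Hernández identified the N-term approximation spaces of a biorthogonal wavelet system, for errors measured in an anisotropic Triebel-Lizorkin space. We remove biorthogonality in two ways. In both we assume that analysis and synthesis are bounded in that space and in a Besov space corresponding to a faster rate than the one considered. First, for every such pair of dual frames and every expansive matrix, the characterization holds when the coefficients of the approximants are dominated by the frame coefficients. For bases this is no restriction. Second, it holds with unrestricted coefficients for all such compactly supported tight frames with an integer dilation matrix, and for some larger classes. This rests on a sharp Bernstein inequality. Examples show that the second result fails if tightness, compact support or integrality is simply dropped.

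## 1. Introduction

Redundant wavelet systems are often preferred to bases in signal processing, because they are easier to design with short supports, symmetry and smoothness. Their non-linear approximation theory is less complete. A sum of $N$ frame elements can be very small while its coefficients are large, so that the error of approximation can no longer be read off from a sequence.

Let $S_N$ be the set of linear combinations of at most $N$ elements of a system $\Psi=\{\psi_I\}$ in a space $F$, and let $\sigma_N(u)=\inf_{v\in S_N}\|u-v\|_F$. The *approximation space* $A^\gamma_q(F;S_N)$ is defined by the quasi-norm

$$\|u\|_F+\Big[\sum_{N=1}^\infty (N^\gamma\sigma_N(u))^q\frac1N\Big]^{1/q},\qquad \gamma>0,\quad 0<q\le\infty. \tag{1.1}$$

Building on [8], Garrigós and Hernández [12] proved sharp Jackson and Bernstein inequalities in sequence spaces associated with a general dilation matrix $M$ (see [20] for the isotropic case). Their main application, [12, Corollary 6.7], is the identity

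$$A^{\gamma/d}_q(\dot F^s_{p,r};S_N)=(\dot F^s_{p,r},\dot B^{s+\beta}_{\tau,\tau})_{\gamma/\beta,q},\qquad 0<\gamma<\beta,\quad \frac1\tau=\frac\beta d+\frac1p, \tag{1.2}$$

for *biorthogonal* pairs $(\tilde\Psi,\Psi)$. The right side equals $\dot B^{s+\gamma}_{q,q}$ when $1/q=\gamma/d+1/p$. In [12, Section 6.2] they point out the lack of a general result for frames, and in particular for the Frazier-Jawerth systems.

In this paper we prove two such results, for all $s\in\mathbb R$, $0<p<\infty$ and $0<r\le\infty$. We keep the transference hypothesis of [12], namely that the two spaces on the right of (1.2) are retracts of their sequence spaces by means of $(\tilde\Psi,\Psi)$.

The first result needs no other hypothesis. It says that (1.2) holds if one approximates $u$ by sums $\sum t_I\psi_I$ with $|t_I|\le|\langle u,\tilde\psi_I\rangle|$, or just by thresholding the frame expansion. In the biorthogonal case this constraint changes $\sigma_N$ by a bounded factor, so the theorem of [12] is included.

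The second result concerns unrestricted coefficients. If $M$ is an expansive integer matrix and the generators have compact support, then (1.2) holds as written when biorthogonality is weakened to

$$\langle\psi_I,\tilde\psi_J\rangle=\langle\tilde\psi_I,\psi_J\rangle\qquad\text{for all } I,J. \tag{1.3}$$

Every tight frame, paired with its canonical dual, satisfies (1.3). Instead of (1.3), one may assume that $\Psi$ comes from compactly supported refinable functions through finite masks. For both classes we show that the Bernstein inequality

$$\|u\|_{\dot B^{s+\beta}_{\tau,\tau}}\le CN^{\beta/d}\|u\|_{\dot F^s_{p,r}},\qquad u\in S_N,$$

holds as soon as the generators lie in $\dot B^{s+\beta}_{\tau,\tau}$, which is the weakest possible smoothness condition. On the other hand, (1.2) with unrestricted coefficients is false for the Frazier-Jawerth frames. Some constraint is therefore unavoidable in the first result. Both results are stated in Theorem 6.1.

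We recall the closest earlier work. Jia [19] proved a Bernstein inequality in $L^p$ for dyadic dilates of compactly supported refinable functions. Approximation spaces of dyadic framelets were characterized by Gribonval and Nielsen [14] and by Borup, Gribonval and Nielsen [4]. Ehler [10] extended this to isotropic matrices, and Borup and Nielsen [5] treated dyadic Triebel-Lizorkin norms for special generators. These characterizations start from a given refinable or spline structure and do not cover anisotropic dilations. Bernstein type estimates in other settings are studied in [22, 23], and later extensions of [12] such as [1, 13] concern bases. For general frames the direct estimate for thresholding is well known (see [4]), whereas the Bernstein inequality may fail [15, 16]. We are not aware of an earlier converse to that direct estimate which avoids a Bernstein inequality for the frame.

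## 2. N-term Approximation in Sequence Spaces

Let $\mathfrak f\hookrightarrow\mathbb C^{\mathcal I}$ be a quasi-Banach space of sequences over a countable set. We assume that it contains the unit vectors $\mathbf e_I$, and that $|t_I|\le|s_I|$ and $\mathbf s\in\mathfrak f$ imply $\mathbf t\in\mathfrak f$ and $\|\mathbf t\|_{\mathfrak f}\le\|\mathbf s\|_{\mathfrak f}$. It is a *$p$-space*, $0<p<\infty$, if

$$\Big\|\sum_{I\in\Gamma}\mathbf e_I/\|\mathbf e_I\|_{\mathfrak f}\Big\|_{\mathfrak f}\sim(\operatorname{Card}\Gamma)^{1/p}\qquad\text{for all finite }\Gamma.$$

The space $\ell_{\tau,q}(\mathfrak f)$ consists of those $\mathbf s$ for which $\{\|s_I\mathbf e_I\|_{\mathfrak f}\}$ is in the Lorentz space $\ell_{\tau,q}$, and $\ell_\tau(\mathfrak f)=\ell_{\tau,\tau}(\mathfrak f)$. We write $\Sigma_N$ for the sequences with at most $N$ non-null entries, and $\sigma_N(\mathbf s)$ for the distance from $\mathbf s$ to $\Sigma_N$. The greedy approximant $G_N\mathbf s$ retains $N$ entries with largest $\|s_I\mathbf e_I\|_{\mathfrak f}$.

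By Theorems 2.1, 2.4 and 6.1 of [12], every $p$-space satisfies, for some $\rho>0$,

$$\|\mathbf s-G_N\mathbf s\|_{\mathfrak f}\lesssim\sigma_N(\mathbf s),\qquad \ell_{p,\rho}(\mathfrak f)\hookrightarrow\mathfrak f\hookrightarrow\ell_{p,\infty}(\mathfrak f), \tag{2.1}$$

$$A^\gamma_q(\mathfrak f;\Sigma_N)=\ell_{\tau,q}(\mathfrak f),\qquad 1/\tau=\gamma+1/p. \tag{2.2}$$

For a frame, synthesis followed by analysis is a projection $P$, and the coefficient sequences are its fixed points. Given a linear operator $P$ on $\mathfrak f$ and $\mathbf s=P\mathbf s$, we therefore set

$$\tilde\sigma_N(\mathbf s)=\inf\{\|\mathbf s-P\mathbf t\|_{\mathfrak f}:\ \mathbf t\in\Sigma_N,\ |t_I|\le|s_I|\text{ for all }I\}.$$

The next theorem reduces to (2.2) when $P$ is the identity.

**Theorem 2.1.** *Let $\mathfrak f$ be a $p$-space, $\beta>0$ and $1/\tau_1=\beta+1/p$. Let $P$ be bounded on $\mathfrak f$ and on $\ell_{\tau_1}(\mathfrak f)$. If $0<\gamma<\beta$, $0<q\le\infty$ and $1/\tau=\gamma+1/p$, then for all $\mathbf s\in\mathfrak f$ with $P\mathbf s=\mathbf s$,*

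$$\|\mathbf s\|_{\ell_{\tau,q}(\mathfrak f)}\sim\|\mathbf s\|_{\mathfrak f}+\Big[\sum_{N=1}^\infty(N^\gamma\tilde\sigma_N(\mathbf s))^q\frac1N\Big]^{1/q}.$$

*The same holds with $\|\mathbf s-PG_N\mathbf s\|_{\mathfrak f}$ in place of $\tilde\sigma_N(\mathbf s)$.*

We derive it from an inverse inequality. The absorption step in its proof is in the spirit of the Berens-Lorentz lemma [2].

**Proposition 2.2.** *With $\mathfrak f$, $P$ and $\mathbf s$ as above, and $0<\delta<\beta$,*

$$(N+1)^\delta\sigma_N(\mathbf s)\le C\max_{0\le n\le N}(n+1)^\delta\tilde\sigma_n(\mathbf s),\qquad N=0,1,2,\dots$$

*Proof.* Let $\mathbf s\ne0$, call $E$ the maximum on the right, and put
$$K=\max_{0\le n\le N}(n+1)^\delta\sigma_n(\mathbf s)<\infty .$$
Let $s_k^*$ be the decreasing rearrangement of $\|s_I\mathbf e_I\|_{\mathfrak f}$. Deleting $\lfloor k/2\rfloor$ entries leaves at least $k/2$ of the $k$ largest ones. Hence

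$$s_k^*\lesssim k^{-1/p}\sigma_{\lfloor k/2\rfloor}(\mathbf s)\lesssim Kk^{-\delta-1/p},\qquad 1\le k\le N.$$

Given $0\le m\le n\le N$, choose $\mathbf t\in\Sigma_m$ with $|t_I|\le|s_I|$ and $\|\mathbf s-P\mathbf t\|_{\mathfrak f}\le2E(m+1)^{-\delta}$. Since $\tau_1(\delta+1/p)<1$,

$$\|P\mathbf t\|_{\ell_{\tau_1}(\mathfrak f)}\lesssim\Big[\sum_{k\le m}(s_k^*)^{\tau_1}\Big]^{1/\tau_1}\lesssim K(m+1)^{\beta-\delta}.$$

By (2.2), $\sigma_n(P\mathbf t)\lesssim(n+1)^{-\beta}\|P\mathbf t\|_{\ell_{\tau_1}(\mathfrak f)}$. The quasi-triangle inequality now gives

$$(n+1)^\delta\sigma_n(\mathbf s)\le C_0E\Big(\frac{n+1}{m+1}\Big)^\delta+C_0K\Big(\frac{m+1}{n+1}\Big)^{\beta-\delta}.$$

Fix $\eta\in(0,1)$ with $C_0\eta^{\beta-\delta}\le1/2$. If $\eta(n+1)\ge1$, take $m+1=\lfloor\eta(n+1)\rfloor$. The right side is then at most $C_0(2/\eta)^\delta E+K/2$. If $\eta(n+1)<1$, the left side is at most $\eta^{-\delta}\|\mathbf s\|_{\mathfrak f}\le\eta^{-\delta}E$. Thus $K\le CE+K/2$. □

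*Proof of Theorem 2.1.* By (2.1),

$$\tilde\sigma_N(\mathbf s)\le\|\mathbf s-PG_N\mathbf s\|_{\mathfrak f}=\|P(\mathbf s-G_N\mathbf s)\|_{\mathfrak f}\lesssim\sigma_N(\mathbf s).$$

Conversely, take $\gamma<\delta<\beta$. Since $\tilde\sigma_n$ is non-increasing, Proposition 2.2 gives

$$2^{k\gamma}\sigma_{2^k-1}(\mathbf s)\lesssim\max_{0\le i\le k}2^{-(k-i)(\delta-\gamma)}\,2^{i\gamma}\tilde\sigma_{2^i-1}(\mathbf s).$$

Taking $\ell_q$ quasi-norms in $k\ge0$, we see that the three errors give equivalent expressions (1.1). Now apply (2.2). □

**Remark 2.3.** The theorem fails for $\gamma=\beta$. Take a tree with $n_0=1$ and $n_k=2^{k!}$ vertices in generation $k\ge1$, each vertex of generation $k$ having $n_{k+1}/n_k$ children. Let $Z$ send the unit vector at such a vertex to $(n_{k+1}/n_k)^{-1/\tau_1}$ times the indicator of its children. Then $Z$ is an isometry of $\ell_{\tau_1}$ and a contraction of $\ell_p$. On two copies of the tree,

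$$P(x,y)=((1-2Z)w,\,Zw),\qquad w=(1+2Z)x+4Zy,$$

is a projection bounded on $\ell_p$ and $\ell_{\tau_1}$. If $\mathbf e$ is the unit vector at the root, $P$ fixes
$$\mathbf s=\Big(\mathbf e,\ \sum_{k\ge1}2^{k-1}Z^k\mathbf e\Big)\in\ell_p\setminus\ell_{\tau_1,\infty}.$$
The truncation $\mathbf t$ of $\mathbf s$ to generations $\le k$ has at most $2n_k$ entries, and $\|P(\mathbf s-\mathbf t)\|_{\ell_p}\lesssim2^kn_{k+2}^{-\beta}$. So $\tilde\sigma_N(\mathbf s)$ decays faster than every power of $N$.

## 3. Wavelet Systems and Spaces Associated with Smoothness

Fix a real $d\times d$ matrix $M$ which is *expansive*, that is, all its eigenvalues have modulus larger than 1. Put $\Delta=|\det M|$. We use the norm $|x|^2=\sum_{i\ge0}\|M^{-i}x\|_2^2$, for which $|M^{-1}x|\le\theta|x|$ with some $\theta<1$. An index $I=(j,k)\in\mathbb Z\times\mathbb Z^d$ has *level* $j_I=j$ and *position* $x_I=M^{-j}k$, and we write

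$$\eta_I(x)=\eta_{j,k}(x)=\Delta^{j/2}\eta(M^jx-k).$$

A wavelet system $\Psi=\{\psi_I\}$ has finitely many generators $\psi^\ell$. The label $\ell$ is understood to be part of $I$.

From now on we fix $s\in\mathbb R$, $0<p<\infty$ and $0<r\le\infty$. The space $\mathfrak f=\mathfrak f^s_{p,r}$ has the quasi-norm

$$\|\mathbf s\|_{\mathfrak f}=\Big\|\Big[\sum_I\big(\Delta^{j_I(s/d+1/2)}|s_I|\chi_I\big)^r\Big]^{1/r}\Big\|_{L^p},$$

where $\chi_I$ is the indicator of $M^{-j}(k+[0,1)^d)$. It is a $p$-space [12, Proposition 3.2], and $\|\mathbf e_I\|_{\mathfrak f}=\Delta^{j_I\kappa}$ with $\kappa=s/d-1/p+1/2$.

Let $\varphi$ be a Schwartz function such that $\hat\varphi$ has compact support in $(-\pi,\pi)^d\setminus\{0\}$ and $\sum_j|\hat\varphi((M^T)^j\xi)|^2=1$ for $\xi\ne0$. The *Frazier-Jawerth system* $\{\varphi_I\}$ is a Parseval frame of $L^2$. For $\beta>0$ we abbreviate

$$F=\dot F^s_{p,r},\qquad B^\beta=\dot B^{s+\beta}_{\tau,\tau},\qquad \frac1\tau=\frac1{\tau(\beta)}=\frac\beta d+\frac1p,\qquad c(u)=\{\Delta^{j_I\kappa}\langle u,\varphi_I\rangle\}.$$

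These are the homogeneous anisotropic Triebel-Lizorkin and Besov spaces. They consist of tempered distributions modulo polynomials, with

$$\|u\|_F=\|\{\langle u,\varphi_I\rangle\}\|_{\mathfrak f},\qquad \|u\|_{B^\beta}=\|c(u)\|_{\ell_\tau}.$$

They are invariant under translations and dilation by $M$, and they are retracts of $\mathfrak f$ and $\ell_\tau(\mathfrak f)$ through analysis and synthesis with $\{\varphi_I\}$ [6, 7, 11]. From (2.1) we obtain, for every $\tau<p$,

$$\|c(u)\|_{\ell_{p,\infty}}\lesssim\|u\|_F\lesssim\|c(u)\|_{\ell_{p,\rho}}\lesssim\|c(u)\|_{\ell_{\tau,\infty}}^{\tau/p}\|c(u)\|_{\ell_\infty}^{1-\tau/p}. \tag{3.1}$$

Interpolation of retracts and of Lorentz spaces [3] gives, for $0<\beta_0<\gamma<\beta$ and $0<q\le\infty$,

$$X^\gamma_q:=\{u:c(u)\in\ell_{\tau(\gamma),q}\}=(F,B^\beta)_{\gamma/\beta,q}=(B^{\beta_0},B^\beta)_{\frac{\gamma-\beta_0}{\beta-\beta_0},q}. \tag{3.2}$$

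We also need a local version of $c(u)$. Fix $\beta>0$, and let $\tau=\tau(\beta)$ and $\tau_0=\min\{1,\tau\}$. Choose an integer $n$ with

$$\theta^n\Delta^{|\kappa|+1/\tau_0}<1. \tag{3.3}$$

Let $\Pi$ be the space of polynomials of degree less than $n$, and let $U=\{|x|<R\}$ contain $[0,1]^d$. Let $\mathcal G$ be the set of $g\in C_c^\infty(U)$ which are orthogonal to $\Pi$ and satisfy $\|g\|_{C^n}\le1$. For $J\in\mathbb Z\times\mathbb Z^d$ define

$$u^\sharp_J=\Delta^{j_J\kappa}\sup_{g\in\mathcal G}|\langle u,g_J\rangle|.$$

This depends only on the restriction of $u$ to $U_J=x_J+M^{-j_J}U$. The following lemma is a form of the molecular estimates in [6, 7, 11].

**Lemma 3.1.** *For $u\in L^1(\mathbb R^d)$ we have $\|u^\sharp\|_{\ell_\tau}\sim\|u\|_{B^\beta}$ and $\|u^\sharp\|_{\ell_{p,\infty}}\lesssim\|u\|_F$.*

*Proof.* Let $\eta,\zeta$ be orthogonal to $\Pi$, with rapidly decreasing derivatives up to order $n$. If $h=j_I-j_J\ge0$ and $z=M^{j_J}(x_I-x_J)$, then

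$$\langle\eta_J,\zeta_I\rangle=\Delta^{-h/2}\int\eta(z+M^{-h}y)\overline{\zeta(y)}\,dy.$$

Subtracting the Taylor polynomial of $\eta$ at $z$, we get for every $\nu>0$

$$|\langle\eta_J,\zeta_I\rangle|\lesssim\theta^{nh}\Delta^{-h/2}(1+|z|)^{-\nu}. \tag{3.4}$$

The case $j_I<j_J$ is symmetric. In particular, for $g\in\mathcal G$ the series $\sum_I|\langle g_J,\varphi_I\rangle\varphi_I(x)|$ is bounded in $x$. So the frame expansion of $g_J$ can be integrated against $u$ term by term, and

$$u_J^\sharp\lesssim\sum_IH_{J,I}|c(u)_I|,\qquad H_{J,I}=\frac{(\theta^n\Delta^{|\kappa|})^{|j_I-j_J|}}{(1+|M^{\min\{j_I,j_J\}}(x_I-x_J)|)^{\nu}}. \tag{3.5}$$

Take $\nu>d/\tau_0$. The row and column sums of $H_{J,I}^{\tau_0}$ are bounded by a multiple of $\sum_{h\ge0}(\theta^n\Delta^{|\kappa|})^{\tau_0h}\Delta^h$, which is finite by (3.3). Hence $H$ is bounded on $\ell_{\tau_0}$ and $\ell_\infty$, and by interpolation on $\ell_\tau$ and $\ell_{p,\infty}$. With (3.1), this proves both upper bounds for $u^\sharp$.

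For the lower bound, write $\varphi=(\nabla^2)^n\eta$ with $\eta$ a Schwartz function. Take $\chi\in C_c^\infty(U)$ with $\sum_k\chi(\cdot-k)=1$. Then

$$\varphi=\sum_k(\nabla^2)^n\big(\eta\,\chi(\cdot-k)\big)=\sum_ka_kg^k(\cdot-k),$$

where $g^k\in\mathcal G$ and $a_k\ge0$ decreases rapidly. Thus $|c(u)_{j,l}|\le\sum_ka_ku^\sharp_{j,l+k}$, and so $\|c(u)\|_{\ell_\tau}\lesssim\|u^\sharp\|_{\ell_\tau}$. □

## 4. Coarse Scales of Compactly Supported Systems

In this section and the next, $M$ is an expansive *integer* matrix, and the generators are integrable functions supported in $\{|x|\le R_0\}$.

**Definition 4.1.** The system $\Psi$ is *locally finite* if, for every ball, the restrictions to that ball of the functions in

$$V=\operatorname{span}\{\psi^\ell(M^j(\cdot-k)):\ j\le0,\ k\in\mathbb Z^d,\ \text{all }\ell\}$$

form a finite-dimensional space.

Suppose, for example, that finitely many compactly supported functions $\phi^e$ are given, and that each $\phi^e$ and each $\psi^\ell$ is a finite combination of the functions $\phi^{e'}(M\cdot-k)$. Then $V$ lies in the span of the latter, so $\Psi$ is locally finite. No stability or linear independence is needed. Finite unions of locally finite systems are again locally finite.

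The following auxiliary fact gives a second class. The idea of studying the coarse part of the reproducing formula is due to Lemarié-Rieusset [21] in the case of bases. See [18] for related links between frames and refinable functions.

**Proposition 4.2.** *Let $\Psi$ and $\tilde\Psi$ be dual wavelet frames of $L^2(\mathbb R^d)$ with compactly supported generators. If (1.3) holds, then $\Psi$ is locally finite.*

*Proof.* We may assume that all generators are supported in $\{|x|\le R_0\}$. Let

$$Ku=\sum_{j_I\le0}\langle u,\tilde\psi_I\rangle\psi_I=u-\sum_{j_I>0}\langle u,\tilde\psi_I\rangle\psi_I.$$

By the second expression, $K$ commutes with integer translations, and $\chi_EK\chi_{E'}=0$ if $\operatorname{dist}(E,E')>2R_0$. Write $K_E=\chi_EK\chi_E$.

We first show that $K_\Omega$ is compact for every ball $\Omega$. After an integer translation we may assume $0\notin\overline\Omega$. The sets $M^j\Omega$, $j\le0$, then lie in a fixed ball and have bounded overlap. Therefore

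$$\sum_{j_I\le0}\|\chi_\Omega\psi_I\|_2^2=\sum_{j\le0}\int_{M^j\Omega}\sum_{\ell,k}|\psi^\ell(y-k)|^2\,dy<\infty.$$

The same holds for $\tilde\Psi$. So $K_\Omega$ is an absolutely convergent sum of rank one operators.

Next we show that $K_\Omega$ has finite rank. It suffices to consider balls centered at 0. Choose $k\in\mathbb Z^d$ with $\operatorname{dist}(\Omega,\Omega+k)>2R_0$, and $m\ge1$ with $\Omega\cup(\Omega+k)\subset M^m\Omega$. Then $K_\Omega\oplus K_\Omega$ is unitarily equivalent to a compression of $K_{M^m\Omega}$. By dilation, $K_{M^m\Omega}$ is unitarily equivalent to

$$K_\Omega+\sum_{0<j_I\le m}\langle\,\cdot\,,\chi_\Omega\tilde\psi_I\rangle\chi_\Omega\psi_I.$$

The last sum has some finite rank $\nu$. The singular values $\mu_1\ge\mu_2\ge\cdots$ of $K_\Omega$ thus satisfy

$$\mu_i=\mu_{2i}(K_\Omega\oplus K_\Omega)\le\mu_{2i}(K_{M^m\Omega})\le\mu_{2i-\nu},\qquad i>\nu.$$

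Hence $\mu_{\nu+1}\le\mu_{\nu+2}\le\mu_{\nu+4}\le\mu_{\nu+8}\le\cdots$, and compactness forces $\mu_{\nu+1}=0$. Since $\chi_\Omega K=\chi_\Omega K_{\Omega'}$ for a larger ball $\Omega'$, the operator $\chi_\Omega K$ also has finite rank.

It remains to see that $V$ lies in the closure of the range of $K$. This closure is invariant under integer translations, so it suffices to consider the $\psi_I$ with $j_I\le0$. Let $f$ be orthogonal to the range, and put $a_I=\langle f,\psi_I\rangle$. Then $\sum_{j_I\le0}a_I\tilde\psi_I=K^*f=0$. By (1.3), the function $g=\sum_{j_I\le0}a_I\psi_I$ satisfies $\langle g,\tilde\psi_J\rangle=\langle K^*f,\psi_J\rangle=0$ for all $J$. Therefore $g=0$, and $\sum_{j_I\le0}|a_I|^2=\langle g,f\rangle=0$. □

## 5. Bernstein Type Inequalities

Fix $\beta>0$ and $\tau=\tau(\beta)$. We study inequalities of the form

$$\|u\|_{B^\beta}\le CN^\varepsilon\|u\|_F,\qquad u\in S_N,\quad N=1,2,\dots \tag{5.1}$$

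There are two necessary conditions.

**Proposition 5.1.** *If the generators are non-null elements of $F$ and (5.1) holds, then they belong to $B^\beta$, and $\varepsilon\ge\beta/d$.*

*Proof.* The first assertion is the case $N=1$. For the second, take a generator $\psi$ and put $u=\sum_{i=1}^N\Delta^{-im\kappa}\psi_{im,0}$. Then $c(u)$ is the sum of $N$ copies of $c(\psi)$, shifted in the level by multiples of $m$. As $m\to\infty$,
$$\|c(u)\|_{\ell_\tau}\to N^{1/\tau}\|c(\psi)\|_{\ell_\tau},\qquad \|c(u)\|_{\ell_\infty}\to\|c(\psi)\|_{\ell_\infty}.$$
Now (5.1) and (3.1) give $N^{1/\tau}\lesssim N^{\varepsilon+1/p}$. □

For locally finite systems these conditions are also sufficient. No frame property is required.

**Theorem 5.2.** *Let $M$ be an expansive integer matrix, and let $s\in\mathbb R$, $0<p<\infty$, $0<r\le\infty$, $\beta>0$ and $1/\tau=\beta/d+1/p$. Let $\Psi$ be locally finite, with compactly supported generators in $L^1\cap\dot B^{s+\beta}_{\tau,\tau}$. Then*

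$$\|u\|_{\dot B^{s+\beta}_{\tau,\tau}}\le CN^{\beta/d}\|u\|_{\dot F^s_{p,r}},\qquad u\in S_N,\quad N=1,2,\dots$$

We shall show that half of the sum $\sum_J(u_J^\sharp)^\tau$ comes from $O(N)$ indices. The coefficients of $u$ in $\Psi$ are never estimated.

Let $D=\max\{|x|:x\in[0,1]^d\}$, and take $R=2(R_0+D+2)$ in the definition of $u^\sharp$. We write $u_0^\sharp$ for $u^\sharp_{(0,0)}$. Below, $\varepsilon_L$ denotes various quantities which tend to 0 as $L\to\infty$ and depend only on $L$ and the fixed data. The first lemma controls the coarse terms of $u$, and the second controls a small cluster of fine terms. Both assume the hypotheses of the theorem.

**Lemma 5.3.** *There are $\delta,C>0$ such that, for all $v\in V$, $z\in\mathbb R^d$ and $L\ge1$,*

$$v_0^\sharp\le C\sup\{|\langle v,g\rangle|:\ g\in\mathcal G,\ g(x)=0\text{ if }|x-z|\le\delta\}, \tag{5.2}$$

$$\sum_{j_J=L,\ U_J\subset U}(v_J^\sharp)^\tau\le\varepsilon_L(v_0^\sharp)^\tau. \tag{5.3}$$

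*Proof.* We use an elementary fact. If a distribution on an open set annihilates all test functions orthogonal to $\Pi$, then it is a linear combination of the moment functionals, that is, an element of $\Pi$. Hence $v\mapsto v_0^\sharp$ is a norm on the finite-dimensional space $W=(V|_U+\Pi)/\Pi$.

If (5.2) fails, there are $v_i$ of norm 1, points $z_i$ and radii $\delta_i\to0$ for which the supremum tends to 0. The $z_i$ are bounded, since the supremum equals 1 when the ball misses $U$. Passing to a subsequence, $z_i\to z$ and $v_i\to v$ in $W$, with $v_0^\sharp=1$. Then $v$ annihilates every $g\in\mathcal G$ supported in $U\setminus\{z\}$, so it agrees on that set with an element of $\Pi$. As $v$ is an integrable function, $v_0^\sharp=0$. This is a contradiction.

For (5.3), let $v_1,\dots,v_m\in V$ represent a basis of $W$. If $U_J\subset U$, then $v\mapsto v_J^\sharp$ is a seminorm on $W$. Therefore $v_J^\sharp\le Cv_0^\sharp\sum_i(v_i)_J^\sharp$, with $C$ independent of $J$. Each $v_i$ lies in $L^1\cap B^\beta$, so $(v_i)^\sharp\in\ell_\tau$ by Lemma 3.1. The contribution of level $L$ to these $m$ convergent series tends to 0. □

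**Lemma 5.4.** *Let $h$ be a finite linear combination of the $\psi_I$, supported in $\{|x|\le R/2\}$. For all $g\in C^\infty(\mathbb R^d)$ with $\|g\|_{C^n}\le1$,*

$$\Delta^{-L(\kappa+1/2)}\Big|\int h(x)g(M^{-L}x)\,dx\Big|\le\varepsilon_Lh_0^\sharp.$$

*Proof.* Take $\chi\in C_c^\infty(U)$ equal to 1 on $\{|x|\le R/2\}$. Take test functions $\zeta_a$, supported in $\{R/2<|x|<R\}$, which are dual to the monomials $x^a\in\Pi$. For smooth $f$ put

$$Ef=\chi f-\sum_a\Big(\int x^a\chi f\Big)\zeta_a.$$

Then $Ef$ is orthogonal to $\Pi$, equals $f$ on $\{|x|\le R/2\}$, and satisfies $\|Ef\|_{C^n}\lesssim\|f\|_{C^n(U)}$. Consequently

$$\Big|\int hf\Big|\lesssim\|f\|_{C^n(U)}\,h_0^\sharp. \tag{5.4}$$

Write $g=g_0+g_1$, where $g_0\in\Pi$ is the Taylor polynomial at 0. Then $\|g_1(M^{-L}\cdot)\|_{C^n(U)}\lesssim\theta^{nL}$. By (5.4) and (3.3), the contribution of $g_1$ is at most $\varepsilon_Lh_0^\sharp$.

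To treat $g_0$, let $\mu_h\in\Pi^*$ be the functional $f\mapsto\int hf$. Define an operator $Y$ on $\Pi^*$ by

$$(Y\mu)(f)=\Delta^{-(\kappa+1/2)}\mu(f\circ M^{-1}).$$

The set $\mathcal Z=\{\mu:Y^L\mu\to0\}$ is a finite-dimensional subspace, so $\|Y^L|_{\mathcal Z}\|\to0$. Fix $I$ and $f\in\Pi$. For large $L$ we have $M^{-L}\operatorname{supp}\psi_I\subset\{|x|\le R/2\}$, and hence

$$|(Y^L\mu_{\psi_I})(f)|=\Delta^{-L(\kappa+1/2)}\Big|\int\psi_I(x)(Ef)(M^{-L}x)\,dx\Big|\le C_f\,(\psi_I)^\sharp_{(-L,0)}.$$

This tends to 0, because $(\psi_I)^\sharp\in\ell_\tau$. Thus every $\mu_{\psi_I}$ is in $\mathcal Z$, and so is $\mu_h$. Finally, $\|\mu_h\|\lesssim h_0^\sharp$ by (5.4), and $g_0$ ranges over a bounded subset of $\Pi$. Therefore $|(Y^L\mu_h)(g_0)|\le\varepsilon_Lh_0^\sharp$. □

Now let $\Lambda$ be a set of at most $N$ indices of $\Psi$, and let $L\ge1$. For $Q=(j,k)$, let $\Lambda_Q$ be the set of $I\in\Lambda$ such that $j_I>j$ and $\operatorname{supp}\psi_I$ meets $U_Q$. We call $Q$ *good* if there is $z\in\mathbb R^d$ with

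$$j_I\ge j+2L\quad\text{and}\quad|M^{j+2L}(x_I-z)|\le1\qquad\text{for all }I\in\Lambda_Q,$$

and *bad* otherwise. The next lemma replaces the familiar count of branching vertices in a dyadic tree, since $M$-adic blocks need not be nested.

**Lemma 5.5.** *There are at most $CLN$ bad indices.*

*Proof.* We may assume $\Lambda\ne\emptyset$. Let $X=\{x_I:I\in\Lambda\}$. Choose nested sets $X_i\subset X_{i+1}\subset X$, $i\in\mathbb Z$, such that $X_i$ is maximal with the property that $|M^i(x-y)|>1$ for distinct $x,y\in X_i$. For very negative $i$, the set $X_i$ is a fixed single point. Every other $y\in X$ enters at a first level $i(y)$.

Let $Q=(j,k)$ be bad. All $I\in\Lambda_Q$ satisfy $|M^jx_I-k|\le R+R_0$. Suppose first that $j<j_I<j+2L$ for some $I\in\Lambda_Q$. Each $I$ accounts in this way for at most $CL$ indices $Q$.

Otherwise, use maximality to choose $y_I\in X_{j+2L}$ with $|M^{j+2L}(x_I-y_I)|\le1$, for each $I\in\Lambda_Q$. These points satisfy $|M^jy_I-k|\le R+R_0+1$. Since $Q$ is bad, two of them are distinct. Fix an integer $m$ with $2\theta^m(R+R_0+1)\le1$. The two points cannot both belong to $X_{j-m}$. So one of them, say $y$, satisfies

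$$j-m<i(y)\le j+2L,\qquad|M^jy-k|\le R+R_0+1.$$

Each $y\in X$ accounts in this way for at most $CL$ indices $Q$. □

*Proof of Theorem 5.2.* Let $u=\sum_{I\in\Lambda}t_I\psi_I$ with $\operatorname{Card}\Lambda\le N$. By Lemma 3.1, $u^\sharp\in\ell_\tau$. For $Q=(j,k)$ let

$$\mathcal D(Q)=\{J:\ j_J=j+L,\ M^jx_J\in k+[0,1)^d\}.$$

These sets partition $\mathbb Z\times\mathbb Z^d$, and each has $\Delta^L$ elements. We claim that, for $L$ larger than a fixed constant and every good $Q$,

$$\sum_{J\in\mathcal D(Q)}(u_J^\sharp)^\tau\le\varepsilon_L\big[(u_Q^\sharp)^\tau+(u_{Q'}^\sharp)^\tau\big] \tag{5.5}$$

for some $Q'$ of level $j+2L$ with $x_{Q'}\in U_Q$.

Consider the rescaling $T_Qf(x)=\Delta^{j(\kappa-1/2)}f(M^{-j}(x+k))$. Since $M$ has integer entries,

$$(T_Qf)^\sharp_{(i,l)}=f^\sharp_{(j+i,\,l+M^ik)},\qquad i\ge0.$$

Moreover, $T_Q\psi_I\in V$ if $j_I\le j$. If $j_I\ge j$, then $T_Q\psi_I$ is a multiple of an element of $\Psi$ of level $j_I-j$. After applying $T_Q$, we may therefore assume that $Q=(0,0)$ and

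$$u=v+h\quad\text{on }U.$$

Here $v\in V$, and $h$ is a finite combination of elements of $\Psi$ of level at least $2L$, supported in $\{x:|M^{2L}(x-z)|\le R_0+1\}$.

Take $L$ so large that $\theta^{2L}(R_0+1)<\delta$, and that $U_J\subset U$ for all $J\in\mathcal D(Q)$. The test functions in (5.2) then annihilate $h$, so $v_0^\sharp\le Cu_0^\sharp$. By (5.3),

$$\sum_{J\in\mathcal D(Q)}(v_J^\sharp)^\tau\le\varepsilon_L(u_0^\sharp)^\tau. \tag{5.6}$$

If $\operatorname{supp}h$ meets no $U_J$ with $J\in\mathcal D(Q)$, this proves (5.5), with $Q'=(2L,0)$.

Otherwise $|z|\le D+\varepsilon_L$. Let $Q'=(2L,k')$, where $M^{2L}z-k'\in[0,1)^d$. For large $L$ we have $U_{Q'}\subset U$. Hence (5.3), applied at level $2L$, gives

$$h_{Q'}^\sharp\le u_{Q'}^\sharp+v_{Q'}^\sharp\le u_{Q'}^\sharp+Cu_0^\sharp.$$

The function $T_{Q'}h$ is a finite combination of elements of $\Psi$, supported in $\{|x|\le D+R_0+1\}$. For $J=(L,l)$, a change of variables and Lemma 5.4 give

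$$h_J^\sharp=\sup_{g\in\mathcal G}\Delta^{-L(\kappa+1/2)}\Big|\int T_{Q'}h(x)\,\overline{g(M^{-L}x+M^{-L}k'-l)}\,dx\Big|\le\varepsilon_Lh_{Q'}^\sharp.$$

Also $h_J^\sharp=0$ unless $|l-M^Lz|\le R+R_0+1$, and the number of such $l$ is bounded independently of $L$. Together with (5.6), this proves (5.5).

A given $Q'$ determines the level of $Q$, and $x_{Q'}\in U_Q$. It therefore arises from a number of indices $Q$ which is bounded independently of $L$. Summing (5.5),

$$\|u^\sharp\|_{\ell_\tau}^\tau\le\varepsilon_L\|u^\sharp\|_{\ell_\tau}^\tau+\sum_{Q\text{ bad}}\ \sum_{J\in\mathcal D(Q)}(u_J^\sharp)^\tau.$$

Fix $L$ with $\varepsilon_L\le1/2$. This choice does not depend on $u$ or $N$. By Lemma 5.5 the double sum has at most $C'N$ terms, so

$$\|u^\sharp\|_{\ell_\tau}^\tau\le2\|u^\sharp\|_{\ell_{p,\infty}}^\tau\sum_{i\le C'N}i^{-\tau/p}\lesssim N^{1-\tau/p}\|u^\sharp\|_{\ell_{p,\infty}}^\tau.$$

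Since $1/\tau-1/p=\beta/d$, Lemma 3.1 completes the proof. □

**Remark 5.6.** Besov spaces with two different indices are also covered. Suppose that $\alpha/d-1/t=s/d-1/p$ and $\min\{t,q\}=\tau<p$. Then $B^\beta\hookrightarrow\dot B^\alpha_{t,q}$, because $\ell_\tau\hookrightarrow\ell_q(\ell_t)$. Under the hypotheses of Theorem 5.2 we get

$$\|u\|_{\dot B^\alpha_{t,q}}\le CN^{1/(t\wedge q)-1/p}\|u\|_{\dot F^s_{p,r}},\qquad u\in S_N,$$

with the same exponent as in [12, Theorem 5.4].

## 6. Applications to Approximation Spaces

**6.1. The characterization for frames.** Let $M$ again be any real expansive matrix, and let $\Psi$, $\tilde\Psi$ be dual wavelet frames of $L^2$. We call the pair *$\beta$-admissible* if

$$A_{\tilde\Psi}u=\{\langle u,\tilde\psi_I\rangle\},\qquad S_\Psi\mathbf t=\sum_It_I\psi_I$$

define bounded operators $F\to\mathfrak f$ and $\mathfrak f\to F$ with $S_\Psi A_{\tilde\Psi}=\mathrm{Id}$, which restrict to bounded operators $B^\beta\to\ell_{\tau(\beta)}(\mathfrak f)$ and $\ell_{\tau(\beta)}(\mathfrak f)\to B^\beta$. This is the retract hypothesis of [12, Section 6.2]. By the molecular estimates in [6, 7, 11], it holds whenever the generators have sufficiently many rapidly decreasing derivatives and vanishing moments.

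Besides $\sigma_N(u)$, we consider the errors

$$\inf\big\{\|u-S_\Psi\mathbf t\|_F:\ \mathbf t\in\Sigma_N,\ |t_I|\le|\langle u,\tilde\psi_I\rangle|\big\}\qquad\text{and}\qquad\|u-S_\Psi G_NA_{\tilde\Psi}u\|_F.$$

Inserted in (1.1), they define classes $\tilde A^\gamma_q(F)$ and $G^\gamma_q(F)$, respectively. We can now state the main result.

**Theorem 6.1.** *Let $M$ be expansive, and let $s\in\mathbb R$, $0<p<\infty$, $0<r,q\le\infty$, $0<\gamma<\beta$ and $1/\tau=\beta/d+1/p$. Let $(\tilde\Psi,\Psi)$ be $\beta$-admissible.*

(i) *With equivalence of the defining expressions,*

$$\tilde A^{\gamma/d}_q(\dot F^s_{p,r})=G^{\gamma/d}_q(\dot F^s_{p,r})=(\dot F^s_{p,r},\dot B^{s+\beta}_{\tau,\tau})_{\gamma/\beta,q}.$$

(ii) *Assume in addition that $M$ has integer entries and that $\Psi$ has compactly supported generators. Suppose that either $\Psi$ is locally finite, or $\tilde\Psi$ has compactly supported generators and (1.3) holds. (The latter is automatic if $\tilde\Psi=\Psi$.) Then, with equivalent quasi-norms,*

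$$A^{\gamma/d}_q(\dot F^s_{p,r};S_N)=(\dot F^s_{p,r},\dot B^{s+\beta}_{\tau,\tau})_{\gamma/\beta,q}.$$

*In both cases the right side is the space $X^\gamma_q$ of (3.2). It equals $\dot B^{s+\gamma}_{q,q}$ when $1/q=\gamma/d+1/p$.*

*Proof.* (i) The operator $P=A_{\tilde\Psi}S_\Psi$ is bounded on $\mathfrak f$ and on $\ell_\tau(\mathfrak f)$, and it fixes $\mathbf s=A_{\tilde\Psi}u$. Since $A_{\tilde\Psi}$ is bounded and has a bounded left inverse,
$$\|u-S_\Psi\mathbf t\|_F\sim\|\mathbf s-P\mathbf t\|_{\mathfrak f}.$$
Apply Theorem 2.1 with the rates $\gamma/d<\beta/d$. Both defining expressions are then equivalent to $\|A_{\tilde\Psi}u\|_{\ell_{\tau(\gamma),q}(\mathfrak f)}$. By (2.1) and interpolation of Lorentz spaces, $\ell_{\tau(\gamma),q}(\mathfrak f)=(\mathfrak f,\ell_\tau(\mathfrak f))_{\gamma/\beta,q}$. By interpolation of retracts, the last quasi-norm is therefore equivalent to that of $u$ in $(F,B^\beta)_{\gamma/\beta,q}$.

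(ii) From (2.1) and (2.2) we get the Jackson inequality

$$\sigma_N(u)\le\|S_\Psi(\mathbf s-G_N\mathbf s)\|_F\lesssim N^{-\beta/d}\|u\|_{B^\beta}.$$

The generators are integrable, and they belong to $B^\beta$ because they are images of unit vectors under $S_\Psi$. By Proposition 4.2, $\Psi$ is locally finite under either hypothesis. So Theorem 5.2 gives the Bernstein inequality with the same exponent $\beta/d$. By the theorem of DeVore and Popov [9], such a pair of inequalities implies $A^{\gamma/d}_q(F;S_N)=(F,B^\beta)_{\gamma/\beta,q}$ for $0<\gamma<\beta$. □

**6.2. The hypotheses for unrestricted coefficients: three examples.** Suppose that $A^{\gamma/d}_q(F;S_N)\hookrightarrow X^\gamma_q$ for some $\gamma>0$ and some $q$. Then $\|c(u)\|_{\ell_{\tau(\gamma),\infty}}\lesssim N^{\gamma/d}\|u\|_F$ for $u\in S_N$. Inserting this in (3.1) gives

$$\|u\|_F\lesssim N^{1/p}\|c(u)\|_{\ell_\infty},\qquad u\in S_N. \tag{6.1}$$

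Each system below violates (6.1). For each of them, therefore, the conclusion of Theorem 6.1(ii) fails for all $\gamma$ and $q$.

**Example 6.2** (Compact support). Let $\Psi=\tilde\Psi=\{\varphi_I\}$, with any $M$ and $\varphi$ as in Section 3. This pair is $\beta$-admissible for all $\beta$.

If $u$ is a finite combination of integer translates of $\varphi$, then $c(u)$ is supported on a fixed finite set of levels. Hence $\|u\|_{L^p}\lesssim\|u\|_F$ and $\|c(u)\|_{\ell_\infty}\lesssim\|u\|_{L^\infty}$. For combinations of $2N$ translates, (6.1) would give

$$\|u\|_{L^p}\lesssim N^{1/p}\|u\|_{L^\infty}. \tag{6.2}$$

Let $b=\max\{|\xi_1|:\xi\in\operatorname{supp}\hat\varphi\}\in(0,\pi)$. We use the classical substitution for trigonometric polynomials on an arc,

$$\omega:[-b,b]\to[-\pi,\pi],\qquad\sin\frac{\omega(t)}2=\frac{\sin(t/2)}{\sin(b/2)}.$$

The function $\omega$ is odd, $\omega'\ge\cos(b/2)$, and $\omega'(t)\to\infty$ as $|t|\to b$. Moreover, $\cos m\omega(t)$ is a trigonometric polynomial in $t$ of degree $|m|$.

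Choose $t_0$ with $0<|t_0|<b$ and $\hat\varphi(t_0,\cdot)\not\equiv0$. We can take $|t_0|$ arbitrarily close to $b$. Put $\omega_0=\omega(t_0)$ and $\omega_1=\omega'(t_0)$. Fix a non-null $\Phi\in C_c^\infty(-1,1)$, and define

$$k_N(y)=\frac1N\sum_m\Phi(m/N)e^{-imy}=\sum_l\hat\Phi(N(y+2\pi l)),$$

$$P_N(t)=(e^{it}-e^{-it_0})\big[k_N(\omega(t)-\omega_0)+k_N(-\omega(t)-\omega_0)\big].$$

The bracket is a combination of the $\cos m\omega(t)$ with $|m|<N$. So $\hat u_N(\xi)=P_N(\xi_1)\hat\varphi(\xi)$ defines a combination of at most $2N$ translates of $\varphi$. Set

$$f_N(x)=Ne^{-iNt_0x_1}u_N(Nx_1,x'),\qquad\text{so that}\qquad\hat f_N(\xi)=\hat u_N(t_0+\xi_1/N,\xi').$$

On $[-b,b]$ we have $|k_N(\pm\omega(t)-\omega_0)|\le C(t_0)(1+N|t\mp t_0|)^{-3}$. The first factor of $P_N$ vanishes at $-t_0$, so the second term of the bracket contributes $O(1/N)$ to $\hat f_N$ in $L^1$. By dominated convergence,

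$$\hat f_N\to2i\sin t_0\ \hat\Phi(\omega_1\xi_1)\,\hat\varphi(t_0,\xi')\qquad\text{in }L^1.$$

Thus $f_N$ converges uniformly to a non-zero multiple of $\Phi(x_1/\omega_1)g(x')$, where $\hat g=\hat\varphi(t_0,\cdot)$. If $d=1$, $g$ is a non-zero constant.

By (6.2), $\|f_N\|_{L^p}\lesssim\|f_N\|_{L^\infty}$, with a constant independent of $t_0$ and $N$. Fatou's lemma gives $\omega_1^{1/p}\|g\|_{L^p}\lesssim\|g\|_{L^\infty}$. Since $\hat g$ is supported in $[-\pi,\pi]^{d-1}$, Nikolskii's inequality gives $\|g\|_{L^\infty}\lesssim\|g\|_{L^p}$. Hence $\omega_1$ stays bounded as $|t_0|\to b$, a contradiction.

**Example 6.3** (Condition (1.3)). We adapt the idea of Gribonval and Nielsen [15, 16] of adding one lacunary element to a good system. Let $M$ be an expansive integer matrix. By [17], there is a compactly supported Parseval wavelet frame whose generators are $C^n$ and have $n$ vanishing moments, with $n$ as large as we wish.

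Choose a generator $\psi$ and an index $(j_0,l_0)$ with $4a:=|c(\psi)_{j_0,l_0}|>0$. Define $N_i=1+\sum_{l<i}\nu_l$ and $\nu_i=iN_i$ recursively, for $i\ge1$. Let

$$g_i=\Delta^{-j_i\kappa}\sum_{k\in E_i}\psi_{j_i,k}.$$

Here $E_i\subset M^{|j_0|}\mathbb Z^d$ has $\nu_i$ points, so far apart that $\nu_i$ entries of $c(g_i)$ have modulus at least $2a$. The level $j_i$ is so large that $g_i$ is supported in the unit ball. By (3.4) and the boundedness of $H$ on $\ell_\infty$, we have $\|c(g_i)\|_{\ell_\infty}\le C$.

Choose $b_i>0$ decreasing so fast that $\eta=\sum b_ig_i$ converges in $C^n$ and $C\sum_{l>i}b_l\le ab_i$. Add $\eta$ to the generators of $\Psi$, and the zero function to those of $\tilde\Psi$. This gives compactly supported dual frames, which are $\beta$-admissible if $n$ is large. The function

$$u_i=b_i^{-1}\Big(\eta-\sum_{l<i}b_lg_l\Big)$$

belongs to $S_{N_i}$ and satisfies $\|c(u_i)-c(g_i)\|_{\ell_\infty}\le a$. Hence $\|c(u_i)\|_{\ell_\infty}\lesssim1$, whereas $\|u_i\|_F\gtrsim(iN_i)^{1/p}$ by (3.1). This contradicts (6.1).

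**Example 6.4** (Integer entries). Let $d=2$, $M=\sqrt2\,\mathrm{Id}$ and $F=\dot F^0_{2,2}=L^2$. As generators take the three Haar functions of the unit square, divided by $\sqrt2$. Up to this factor, the even levels and the odd levels each form an orthonormal basis. So $\Psi=\tilde\Psi$ is a compactly supported Parseval frame. Like the Haar basis, it is $\beta$-admissible for small $\beta$.

Let $\psi=\chi_{[0,1/2)\times[0,1)}-\chi_{[1/2,1)\times[0,1)}$. For an integer $m\ge1$, the function $\psi(x/(2m))$ has $O(m)$ non-null Haar coefficients. Indeed, only dyadic squares of side between 2 and $8m$ which meet its discontinuities can contribute. Take large positive integers with $m^2-2k^2=1$, and put

$$u(x)=\psi\Big(\frac x{2m}\Big)-\psi\Big(\frac x{2\sqrt2\,k}\Big),\qquad\delta=m-\sqrt2\,k\sim\frac1m.$$

Then $u\in S_N$ with $N\lesssim m$. Since $|u|=1$ on a rectangle with sides $2\delta$ and $2m$, we have $\|u\|_{L^2}\gtrsim1$. On the other hand, $|u|\le2$, and $u$ is supported in three strips of width at most $2\delta$. The integral of $|\varphi_I|$ along any line is bounded independently of $I$, so $\|c(u)\|_{\ell_\infty}\lesssim\delta$. Thus (6.1) would give $1\lesssim m^{-1/2}$, which is false for large $m$.

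## References

[1] M. BERASATEGUI, P. M. BERNÁ, and A. GARCÍA, *Approximation spaces, greedy classes and Lorentz spaces*, arXiv:2411.13678.

[2] H. BERENS and G. G. LORENTZ, *Inverse theorems for Bernstein polynomials*, Indiana Univ. Math. J. **21** (1972), 693–708.

[3] J. BERGH and J. LÖFSTRÖM, *Interpolation Spaces. An Introduction*, Springer-Verlag, Berlin, 1976.

[4] L. BORUP, R. GRIBONVAL, and M. NIELSEN, *Bi-framelet systems with few vanishing moments characterize Besov spaces*, Appl. Comput. Harmon. Anal. **17** (2004), 3–28.

[5] L. BORUP and M. NIELSEN, *Nonlinear approximation with general wave packets*, Report R-2004-05, Aalborg University, 2004.

[6] M. BOWNIK, *Atomic and molecular decompositions of anisotropic Besov spaces*, Math. Z. **250** (2005), 539–571.

[7] M. BOWNIK and K.-P. HO, *Atomic and molecular decompositions of anisotropic Triebel-Lizorkin spaces*, Trans. Amer. Math. Soc. **358** (2006), 1469–1510.

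[8] R. A. DEVORE, B. JAWERTH, and V. A. POPOV, *Compression of wavelet decompositions*, Amer. J. Math. **114** (1992), 737–785.

[9] R. A. DEVORE and V. A. POPOV, *Interpolation spaces and nonlinear approximation*, Function Spaces and Applications (Lund, 1986), Lecture Notes in Math., vol. 1302, Springer, Berlin, 1988, pp. 191–205.

[10] M. EHLER, *Nonlinear approximation schemes associated with nonseparable wavelet bi-frames*, J. Approx. Theory **161** (2009), 292–313.

[11] M. FRAZIER and B. JAWERTH, *A discrete transform and decompositions of distribution spaces*, J. Funct. Anal. **93** (1990), 34–170.

[12] G. GARRIGÓS and E. HERNÁNDEZ, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004), 1739–1762.

[13] G. GARRIGÓS, E. HERNÁNDEZ, and M. DE NATIVIDADE, *Democracy functions and optimal embeddings for approximation spaces*, Adv. Comput. Math. **37** (2012), 255–283.

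[14] R. GRIBONVAL and M. NIELSEN, *On approximation with spline generated framelets*, Constr. Approx. **20** (2004), 207–232.

[15] R. GRIBONVAL and M. NIELSEN, *On a problem of Gröchenig about nonlinear approximation with localized frames*, J. Fourier Anal. Appl. **10** (2004), 433–437.

[16] R. GRIBONVAL and M. NIELSEN, *The restricted isometry property meets nonlinear approximation with redundant frames*, arXiv:1102.5324.

[17] B. HAN, *Compactly supported tight wavelet frames and orthonormal wavelets of exponential decay with a general dilation matrix*, J. Comput. Appl. Math. **155** (2003), 43–67.

[18] B. HAN, *Homogeneous wavelets and framelets with the refinable structure*, arXiv:1707.01453.

[19] R.-Q. JIA, *A Bernstein-type inequality associated with wavelet decomposition*, Constr. Approx. **9** (1993), 299–318.

[20] G. KYRIAZIS, *Non-linear approximation and interpolation spaces*, J. Approx. Theory **113** (2001), 110–126.

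[21] P. G. LEMARIÉ-RIEUSSET, *Sur l'existence des analyses multi-résolutions en théorie des ondelettes*, Rev. Mat. Iberoamericana **8** (1992), 457–474.

[22] H.-L. LIN and K.-C. WANG, *Jackson and Bernstein inequalities with explicit weight dependence for band-limited wavelet approximation in weighted Besov spaces*, arXiv:2609.35520.

[23] K.-C. WANG, K.-F. CHANG, C.-I. YANG, and C.-Y. GUN, *A Bernstein type inequality associated with wavelet bi-frame decomposition*, J. Inequal. Appl. (2016), doi:10.1186/s13660-016-1189-7.

KEY WORDS AND PHRASES: Non-linear approximation, wavelet frames, Bernstein inequality, thresholding, anisotropic smoothness.

MATHEMATICS SUBJECT CLASSIFICATION: 41A17, 41A27, 42C15, 42C40.
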